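# A two-thirds rule for the likelihood of mixture autoregressions based on Gaussian and Student's *t*-distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where the likelihood of the Gaussian and Student's $t$ mixture autoregressive model of order $p$ degenerates. Small variances are harmless by themselves: the exact likelihood can diverge only if at least $\lceil 2p/3\rceil$ autoregressive roots of one regime approach the unit circle, and this number is sharp. Excluding such roots within distance $\varepsilon_T$ of the circle makes the global maximum likelihood estimator strongly consistent, with all other parameters unrestricted, provided that $\log\varepsilon_T=o(T)$. This rate is also sharp. If the $M\ge2$ regimes share their autoregressive coefficients, no restriction at all is needed exactly when $M\le\lceil p/2\rceil$. The consistency results fail for the conditional likelihood.

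## 1 Introduction

Kalliovirta, Meitz and Saikkonen (2015) and Meitz, Preve and Saikkonen (2023) developed the Gaussian (GMAR) and Student's $t$ (StMAR) mixture autoregressive models. In both, the probability of a regime is proportional to its weighted stationary density at the $p$ latest observations. Virolainen (2022) allowed both kinds of regime in one model, the G-StMAR model. The consistency theorems for the maximum likelihood (ML) estimator in these models assume a compact parameter set.

In practice the whole parameter space is searched. In the application of Virolainen (2022, Section 5.1), the highest likelihoods were sometimes found extremely close to the boundary of the stationarity region. These estimates were attributed to a technical cause and dropped. We ask why they lie there, and whether dropping them leaves a consistent estimator.

The classical theory of mixtures does not answer this. The likelihood of a normal mixture diverges when one variance tends to zero (Day, 1969), and the remedies act on the variances. Hathaway (1985) bounds their ratios, Chen, Tan and Zhang (2008) penalize them, and Tanaka and Takemura (2006) prove consistency when the scales are at least $\exp(-T^d)$, $0<d<1$. In a mixture autoregression with constant weights, the same divergence occurs at every value of the autoregressive (AR) coefficients, so the roots play no role.

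In this paper, we show that the stationary-density weights change the picture. The exact likelihood is unbounded, but it can diverge only when two thirds of the roots of one regime approach the unit circle. Asymptotically, any parameter value that fits as well as the truth is either close to the truth or has that many roots exponentially close to the circle. This gives consistency on a noncompact set on which the variances, means, weights, degrees of freedom and regime types are all free. We also determine when common AR coefficients remove the degeneracy altogether, and we show that the density of the initial values cannot be omitted.

Section 2 sets up the model, Section 3 states the results, Section 4 draws consequences for model building, and Section 5 concludes. The proofs are in the appendices. They borrow the truncation argument of Wald (1949) and, from Tanaka and Takemura (2006) and Chen et al. (2008), the idea of counting the observations that a collapsing component can capture.

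Vectors are columns, $\mathbf 1$ is a vector of ones, $|\cdot|$ is the Euclidean norm, and $J$ reverses the coordinates of a vector. We write $\boldsymbol y_t=(y_t,\dots,y_{t-p+1})$ and call $\boldsymbol x_t=(y_t,\dots,y_{t-p})$ a *window*. For $\boldsymbol x\in\mathbb R^{p+1}$, the first and last $p$ coordinates are $\boldsymbol x^+$ and $\boldsymbol x^-$, so that $\boldsymbol x_t^+=\boldsymbol y_t$ and $\boldsymbol x_t^-=\boldsymbol y_{t-1}$.

## 2 Models

### 2.1 Component processes

Regime $m$ has mean $\mu_m\in\mathbb R$, variance parameter $\sigma_m^2>0$, degrees of freedom $\nu_m\in(2,\infty]$, and AR polynomial
$$
\varphi_m(z)=1-\sum_{i=1}^p\varphi_{m,i}z^i=\prod_{i=1}^p(1-\lambda_{m,i}z),\qquad 1>|\lambda_{m,1}|\ge\dots\ge|\lambda_{m,p}|.
$$
We call the $\lambda_{m,i}$ the *roots* of the regime. Let $V_{m,d}$ be the covariance matrix of $d$ consecutive values of the stationary autoregression with polynomial $\varphi_m$ and unit innovation variance. Let $F_m$ be the $(p+1)$-dimensional $t$ density with mean $\mu_m\mathbf 1$, covariance matrix $\sigma_m^2V_{m,p+1}$ and $\nu_m$ degrees of freedom, and let $f_m$ be its marginal for $p$ consecutive coordinates. The value $\nu_m=\infty$ means a Gaussian regime.

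### 2.2 The mixture model

Given weights $\alpha_m>0$ that sum to one, put $F=\sum_{m=1}^M\alpha_mF_m$ and $f=\sum_{m=1}^M\alpha_mf_m$. In the G-StMAR model, the conditional density of $y_t$ given the past is
$$
g(\boldsymbol x_t;\theta)=F(\boldsymbol x_t)/f(\boldsymbol y_{t-1}).
$$
The process $\boldsymbol y_t$ is an ergodic Markov chain with stationary density $f$ (Virolainen, 2022, Theorem 1), and $\boldsymbol x_t$ has stationary density $F$.

Let $\Theta$ be the set of all parameter values $\theta$ described above, topologized with $1/\nu_m\in[0,1/2)$ as a coordinate. It contains every division of the $M$ regimes into Gaussian and Student's $t$ ones. For a sample $y_{1-p},\dots,y_T$, the exact log-likelihood is
$$
L_T(\theta)=\log f(\boldsymbol y_0)+\sum_{t=1}^T\log g(\boldsymbol x_t;\theta)=\sum_{t=1}^T\log F(\boldsymbol x_t)-\sum_{t=1}^{T-1}\log f(\boldsymbol y_t).\tag{2.1}
$$
The conditional log-likelihood $L_T^{(c)}$ omits the term $\log f(\boldsymbol y_0)$. We take $M\ge2$ throughout.

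**Assumption 1.** The process $y_t$, $t\in\mathbb Z$, is the stationary G-StMAR process with parameter $\theta_0\in\Theta$, and the $M$ regimes of $\theta_0$ are pairwise distinct.

Convergence to $\theta_0$ and neighbourhoods of $\theta_0$ are understood up to relabelling of the regimes.

## 3 Estimation

### 3.1 Where the likelihood diverges

Define
$$
r=\lceil 2p/3\rceil,\qquad \delta(\theta)=\min_m\,(1-|\lambda_{m,r}|),\qquad \Theta(\varepsilon)=\{\theta\in\Theta:\delta(\theta)\ge\varepsilon\}.
$$
In $\Theta(\varepsilon)$, each regime has fewer than $r$ roots of modulus greater than $1-\varepsilon$. Nothing else is restricted.

**Theorem 1.** *Let $T\ge1$.*

*(i) For every sample, $L_T$ is unbounded above on $\Theta$.*

*(ii) For Lebesgue almost every sample, $L_T$ is bounded above on $\Theta(\varepsilon)$ for every $\varepsilon>0$.*

*(iii) There is a nonempty open set $W\subset\mathbb R^{p+1}$ with the following property. If some window lies in $W$, then $L_T\to\infty$ along a path on which $r$ roots of one regime approach the unit circle and all other roots stay fixed. Under Assumption 1 this is almost surely the case for all large $T$.*

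The number $r$ comes from a dimension count. If $\sigma_m\to0$ with the roots fixed, $F_m$ collapses onto a constant vector, and no window is constant. If also $j$ roots reach the circle, $F_m$ can collapse onto a constant plus sinusoids, as in the harmonic decomposition of Pisarenko (1973). Such sequences have one level, $j$ linear coefficients and $\lfloor j/2\rfloor$ frequencies. They can interpolate $p+1$ generic observations only if $j+\lfloor j/2\rfloor\ge p$, that is, if $j\ge r$.

### 3.2 Global maximum likelihood estimation

**Theorem 2.** *Let Assumption 1 hold, and let $\varepsilon_T>0$ be a deterministic sequence.*

*(i) Almost surely, for every neighbourhood $U$ of $\theta_0$ there is $\kappa>0$ such that, for all large $T$ and all $\theta\in\Theta$,*
$$
L_T(\theta)\ge L_T(\theta_0)-\kappa T\quad\Longrightarrow\quad \theta\in U\ \text{ or }\ \delta(\theta)\le e^{-\kappa T}.
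$$

*(ii) Suppose that $T^{-1}\log\varepsilon_T\to0$ and that $\varepsilon_T\le\delta(\theta_0)$ for large $T$. Then, almost surely, $L_T$ attains its maximum on $\Theta(\varepsilon_T)$ for all large $T$, and the maximizers converge to $\theta_0$.*

*(iii) Suppose that $\liminf T^{-1}\log\varepsilon_T<0$. Then there is a $\theta_0$ for which, almost surely, every sequence $\theta_T\to\theta_0$ satisfies*
$$
\limsup_{T\to\infty}T^{-1}\Big(\sup_{\Theta(\varepsilon_T)}L_T-L_T(\theta_T)\Big)>0 .
$$

Thus, for $\varepsilon_T\to0$, the estimator is consistent at every $\theta_0$ if and only if $\log\varepsilon_T=o(T)$. The proof of (iii) shows that restricting all $p$ roots would not permit a faster rate.

### 3.3 Common autoregressive coefficients

Virolainen (2022) also fits a restricted model with $\varphi_1(z)=\dots=\varphi_M(z)$. Denote its parameter space by $\Theta^{\rm res}$.

**Theorem 3.** *Let Assumption 1 hold with $\theta_0\in\Theta^{\rm res}$.*

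*(i) If $M\le\lceil p/2\rceil$, then almost surely $L_T$ attains its maximum on $\Theta^{\rm res}$ for all large $T$, and the maximizers converge to $\theta_0$.*

*(ii) If $M\ge\lceil p/2\rceil+2$, then almost surely $L_T$ is unbounded above on $\Theta^{\rm res}$ for all large $T$.*

*(iii) If $M=\lceil p/2\rceil+1$ and $\theta_0$ has a Student's $t$ regime, then almost surely $L_T$ is unbounded above on $\Theta^{\rm res}$ for infinitely many $T$.*

Part (i) gives a mixture with unequal and unrestricted variances whose ordinary global ML estimator is consistent. The threshold reflects a balance. If the common roots are at distance $h$ from the circle, the $M-1$ collapsing regimes can interpolate $\lfloor p/2\rfloor+M-1$ windows, gaining $\frac12\log(1/h)$ from each. The initial density loses $\frac p2\log(1/h)$.

### 3.4 The conditional likelihood

On compact parameter sets the initial term in (2.1) is asymptotically negligible. Globally it is not.

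**Theorem 4.** *Let Assumption 1 hold, and suppose that $\theta_0$ has a Student's $t$ regime. Almost surely, for infinitely many $T$, $L_T^{(c)}$ is unbounded above on the set where all AR coefficients are zero.*

Hence Theorems 1(ii), 2(ii) and 3(i) fail for the conditional likelihood, even if all roots are kept far from the circle.

## 4 Building a G-StMAR model

Theorem 2 justifies discarding near-boundary estimates, provided that the exact likelihood is used. It suffices to discard those in which some regime has $\lceil2p/3\rceil$ roots of modulus above $1-1/T$, for example. A regime with fewer such roots, or merely with a small variance, need not be excluded. For the order $p=5$ used by Virolainen (2022), divergence requires four roots. The restricted model of that paper has $M=3=\lceil5/2\rceil$, the largest number of regimes allowed by Theorem 3(i).

Virolainen (2022, Section 4) suggests fitting a StMAR model first, expecting the Gaussian regimes to reveal themselves through large degrees of freedom estimates. The compactness assumption of that paper excludes this situation, but Theorem 2 covers it. Take $\varepsilon_T$ as in Theorem 2(ii). By continuity, the supremum of $L_T$ over the StMAR models in $\Theta(\varepsilon_T)$ is at least $L_T(\theta_0)$ for large $T$. Any estimator in this set that comes within a constant of the supremum is therefore strongly consistent. Its degrees of freedom diverge for the Gaussian regimes and converge to the true values for the others.

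Finally, the estimators in Theorems 2(ii) and 3(i) eventually maximize $L_T$ on a fixed compact neighbourhood of $\theta_0$. They inherit any limit distribution that holds for such local maximizers.

## 5 Conclusions

The exact G-StMAR likelihood diverges only when a regime turns into a sum of sinusoids that interpolates a window of the data. This requires two thirds of its roots to approach the unit circle, and a very weak restriction on those roots yields a consistent global estimator. With few regimes and common AR coefficients, no restriction is needed.

Our asymptotic results assume that $p$ and $M$ are correctly specified. Rounded data may fall in the null set excluded in Theorem 1(ii), which Lemma 2 describes explicitly. Theorems 3(iii) and 4 rule out strong consistency, but they do not give the probability of degeneracy at a given sample size.

## Appendix A: Properties of the Gaussian and Student's *t* densities

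The letter $C$ denotes positive finite constants that may change from line to line. Unless stated otherwise, they depend only on $p$, $M$ and $\theta_0$. Probabilistic statements are made under Assumption 1, and $F_0,f_0,g_0$ are the true densities. Formulas with $\nu=\infty$ are read as limits.

Fix a regime and omit its index. Put $s^2=\sigma^2(1-2/\nu)$, $V=V_{p+1}$, $\Delta=1/\det V$, and
$$
R(\boldsymbol x)=(\boldsymbol x-\mu\mathbf 1)'V^{-1}(\boldsymbol x-\mu\mathbf 1),\qquad Q(\boldsymbol y)=(\boldsymbol y-\mu\mathbf 1)'V_p^{-1}(\boldsymbol y-\mu\mathbf 1).
$$
Let $e(\boldsymbol x_t)$ be the residual $y_t-\mu-\sum_{i=1}^p\varphi_i(y_{t-i}-\mu)$, written with the regime's AR coefficients. The covariance matrices are symmetric Toeplitz, so $R$, $Q$ and all the densities $F_m,f_m$ are invariant under $J$. The prediction error decomposition gives
$$
R(\boldsymbol x)=Q(\boldsymbol x^-)+e(\boldsymbol x)^2=Q(\boldsymbol x^+)+e(J\boldsymbol x)^2\tag{A.1}
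$$
and $\det V=\det V_p\ge1$. Also $\|V^{-1}\|\le4^p$, because $|\varphi|\le2^p$ on the unit circle. The densities are
$$
F_m=C_{p+1}(\nu)\frac{\Delta^{1/2}}{s^{p+1}}\Big(1+\frac{R}{\nu s^2}\Big)^{-\frac{\nu+p+1}2},\qquad f_m=C_p(\nu)\frac{\Delta^{1/2}}{s^{p}}\Big(1+\frac{Q}{\nu s^2}\Big)^{-\frac{\nu+p}2},\tag{A.2}
$$
where $C_d(\nu)=\Gamma(\frac{\nu+d}2)/\{\Gamma(\frac\nu2)(\nu\pi)^{d/2}\}$ is bounded away from zero and infinity on $[2,\infty]$.

Define the *effective scale* $\tau$ by $\tau^2=s^2+R(\boldsymbol x)/\nu$. By (A.1) and (A.2),
$$
F_m(\boldsymbol x)=\frac{C_{p+1}(\nu)\Delta^{1/2}}{\tau^{p+1}}\Big(1-\frac{R(\boldsymbol x)}{\nu\tau^2}\Big)^{\frac\nu2},\qquad 
\frac{F_m(\boldsymbol x)}{f_m(\boldsymbol x^-)}=\frac{C_{p+1}(\nu)}{C_p(\nu)\,\tau}\Big(1-\frac{e(\boldsymbol x)^2}{\nu\tau^2}\Big)^{\frac{\nu+p}2}.
$$
Moreover, $(1+z/\nu)^{(\nu+p+1)/2}\ge(1+z/(p+2))^{(p+2)/2}$ for $z\ge0$. Hence $F_m\le C\Delta^{1/2}s\,(s^2+R)^{-(p+2)/2}$.

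Now fix $\theta$. For each $t$, let $m_t$ maximize $\alpha_mF_m(\boldsymbol x_t)$, and let $R_t,e_t,\tau_t$ be the above quantities for regime $m_t$ at $\boldsymbol x_t$. We have $F(\boldsymbol x_t)\le M\alpha_{m_t}F_{m_t}(\boldsymbol x_t)$ and $f\ge\alpha_{m_t}f_{m_t}$. Using $1-z\le e^{-z}$ and invariance under $J$, we obtain
$$
F(\boldsymbol x_t)\le C\tau_t^{-p-1}\exp\{-R_t/(2\tau_t^2)\},\tag{A.3}
$$
$$
g(\boldsymbol x_t;\theta)\le\frac{C}{\max(\tau_t,|e_t|)},\qquad \frac{F(\boldsymbol x_t)}{f(\boldsymbol y_t)}\le\frac C{\tau_t},\tag{A.4}
$$
$$
F(\boldsymbol x_t)\le C\Delta_{m_t}^{1/2}\min(1,s_{m_t})\min(1,R_t)^{-(p+2)/2}.\tag{A.5}
$$

In particular, $g_0$ is bounded by a constant $B$. Since $-\log g_0(\boldsymbol x)\le C(1+|\boldsymbol x|^2)$ and $\mathrm Ey_t^2<\infty$, we have almost surely
$$
L_T(\theta_0)/T\to\mathrm E\log g_0(\boldsymbol x_1)\in\mathbb R,\qquad \max_{1-p\le t\le T}y_t^2=o(T).
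$$

We also use that finitely many distinct normal and $t$ densities are linearly independent (compare Holzmann, Munk and Gneiting, 2006). To see this, restrict them to a line on which no two are proportional. There a $t$ density is a multiple of $\{(u-w)(u-\bar w)\}^{-\beta}$ with $w\notin\mathbb R$. Continuing a linear relation analytically towards $w$ shows that the term with the largest $\beta$ at $w$ has coefficient zero. This removes all $t$ terms in turn, and the normal terms are separated by their decay as $u\to+\infty$.

## Appendix B: Auxiliary results

Put $n=T+p$, $R_*=\min_{1\le t\le T}R_t$ and $\ell=\log\{n/\min(1,R_*)\}$. If no window is constant, then $R_*>0$.

**Lemma 1.** *If $R_*>0$, then $L_T(\theta)\le\frac n2\log(Cn/R_*)$. If also $L_T(\theta)\ge-C_0n$, then*
$$
\tau_t^2\ge R_t/(Cn\ell),\qquad t=1,\dots,T,\tag{B.1}
$$
*where $C$ may depend on $C_0$.*

*Proof.* By (2.1), the likelihood can be factorized outwards from any time $k$:
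$$
e^{L_T(\theta)}=F(\boldsymbol x_k)\prod_{t<k}\frac{F(\boldsymbol x_t)}{f(\boldsymbol y_t)}\prod_{t>k}g(\boldsymbol x_t;\theta).\tag{B.2}
$$
With $\tau_*=\min_t\tau_t$, the bounds (A.3) and (A.4) give
$$
L_T(\theta)\le n\log(C/\tau_*)-R_k/(2\tau_k^2)\quad\text{for every }k.\tag{B.3}
$$
Choose $k$ with $\tau_k=\tau_*$ and put $z=R_*/(n\tau_*^2)$. Since $\log z\le z/2$,
$$
L_T(\theta)/n\le\log C+\tfrac12\log(n/R_*)-z/4 .
$$
This proves the first claim. If $L_T(\theta)\ge-C_0n$, it also gives $z\le C\ell$, and so $\log(1/\tau_*)\le C\ell$. Substituting this in (B.3) proves (B.1). ∎

Let $\mathcal U_j$ be the set of real polynomials $c$ of degree $j$ with $c(0)=1$ and all zeros on the unit circle. Their coefficients satisfy $c_{j-i}=c_jc_i$ with $c_j=\pm1$. Hence $\mathcal U_j$ is a compact subset of the union of two affine spaces of dimension at most $\lfloor j/2\rfloor$. For a polynomial $b$ of degree at most $p$ and $\boldsymbol x=(x_0,\dots,x_p)$, write $\langle b,\boldsymbol x\rangle=\sum_ib_ix_i$. Define
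$$
D(\boldsymbol x)=\min_{0\le j<r}\ \min_{c\in\mathcal U_j}\ \max_{0\le l<p-j}\big|\langle z^l(1-z)c(z),\boldsymbol x\rangle\big| .
$$

**Lemma 2.** *For every $\theta$, every regime and every $\boldsymbol x$,*
$$
R(\boldsymbol x)^{1/2}\ge\frac{D(\boldsymbol x)}4\min\Big\{\delta(\theta),\frac{D(\boldsymbol x)}{p2^{p+1}(1+|\boldsymbol x|)}\Big\}^p .
$$
*Moreover, $\mathrm E\log^+(1/D(\boldsymbol x_1))<\infty$. In particular, $D>0$ Lebesgue almost everywhere.*

*Proof.* Let $\eta$ be the minimum in braces, which we may assume positive. Let $j$ be the number of roots with $|\lambda_i|>1-\eta$, so that $j<r$. These roots form a set closed under conjugation. Put
$$
\tilde c(z)=\prod_{i\le j}(1-\lambda_iz),\qquad c(z)=\prod_{i\le j}(1-\lambda_iz/|\lambda_i|)\in\mathcal U_j .
$$
For $0\le l<p-j$, the polynomial $b=z^l(1-z)\tilde c(z)$ satisfies $\langle b,\mathbf 1\rangle=0$, and $|b/\varphi|\le2\eta^{-p}$ on the unit circle. The quadratic form of $V$ at the coefficient vector of $b$ is the mean of $|b/\varphi|^2$ over the circle. The Cauchy–Schwarz inequality therefore gives $|\langle b,\boldsymbol x\rangle|\le2\eta^{-p}R(\boldsymbol x)^{1/2}$. Replacing $\tilde c$ by $c$ changes $\langle b,\boldsymbol x\rangle$ by at most $p2^p\eta|\boldsymbol x|\le D(\boldsymbol x)/2$. Thus $D\le2\eta^{-p}R^{1/2}+D/2$, which is the stated inequality.

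Next let $0<u<1\le H$. There is a net of at most $C(H/u)^{\lfloor j/2\rfloor}$ points in $\mathcal U_j$ that approximates the $p-j$ linear forms in $D$ to within $u$ on $\{|\boldsymbol x|\le H\}$. At $\boldsymbol x_t$, the $l$th form equals $y_{t-l}$ plus a function of earlier observations. For a fixed net point, all the forms are thus at most $2u$ in modulus with probability at most $(4Bu)^{p-j}$. Since $j+\lfloor j/2\rfloor<p$ for $j<r$,
$$
\Pr(D(\boldsymbol x_1)\le u)\le CH^pu+CH^{-2}.
$$
Taking $H=u^{-1/(2p)}$ proves the integrability. The last claim follows because $F_0>0$. ∎

Let $A=2(p+M)+3$. For $K>1$ and $v\in[0,\infty]$, let $\psi_K(v)$ be $\log v$ clipped to $[-\log K,\log K]$.

**Lemma 3.** *(a) Let $\mathcal A$ be a bounded subset of a $d$-dimensional affine subspace of $\mathbb R^p$, let $1\le j\le M$, and put*
$$
N_T(u)=\max_{\boldsymbol a\in\mathcal A,\ b_1,\dots,b_j\in\mathbb R}\#\Big\{1\le t\le T:\min_i|y_t-b_i-\boldsymbol a'\boldsymbol y_{t-1}|\le u\Big\}.
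$$
*Almost surely, for all large $T$, we have $N_T(T^{-A})\le d+j$, and $N_T(u)\le CT\max(u,T^{-1/2})$ for all $u>0$. Here $C$ may depend on $\mathcal A$.*

*(b) Almost surely, for all large $T$, all $\theta$, all $K>1$, all $\tau\in(0,1]$ and all $I\subset\{t:\tau_t\ge\tau\}$,*
$$
\sum_{t\in I}\log g(\boldsymbol x_t;\theta)\le\sum_{t\in I}\psi_K(g(\boldsymbol x_t;\theta))+\frac{CT}K+C\sqrt T\log T+C\log\frac1\tau .
$$

*Proof.* (a) We may assume that $u\le1$ and that all observations are at most $T$ in modulus. Only intercepts with $|b_i|\le CT$ then matter. At the price of replacing $u$ by $2u$, it suffices to consider a deterministic net of at most $(CT/u)^{d+j}$ parameter values. For each of these, time $t$ is counted with conditional probability at most $4jBu$ given the past. The count therefore reaches $k$ with probability at most
$$
\binom Tk(4jBu)^k\le(4ejBTu/k)^k .
$$
For $u=T^{-A}$ and $k=d+j+1$, the union bound is at most $CT^{2(d+j)+1-A}\le CT^{-2}$. For dyadic $u\ge T^{-1/2}$ and $k=\lceil8ejBTu\rceil$, it is at most $CT^C2^{-\sqrt T/C}$. The Borel–Cantelli lemma and monotonicity in $u$ prove (a).

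(b) By (A.4), for $t\in I$,
$$
\log g(\boldsymbol x_t;\theta)-\psi_K(g(\boldsymbol x_t;\theta))\le\int_\tau^\infty 1\{|e_t|\le u\le C/K\}\,\frac{du}u .
$$
The stationarity region is bounded. Taking it as $\mathcal A$, with $j=1$, we have $\#\{t:|e_t|\le u\}\le MN_T(u)$. Sum over $t$ and split the integral at $T^{-A}$ and $T^{-1/2}$. ∎

The next lemma replaces compactness of the parameter space.

**Lemma 4.** *Every sequence $\theta_i\in\Theta$ has a subsequence along which $g(\cdot\,;\theta_i)$ converges in $[0,\infty]$, locally uniformly on an open set of full Lebesgue measure.*

*Proof.* Put $u_{mk}(\boldsymbol x)=\log\{\alpha_mF_m(\boldsymbol x)/(\alpha_kf_k(\boldsymbol x^-))\}$. Then $g=\sum_m(\sum_ke^{-u_{mk}})^{-1}$, which is a continuous map from $[-\infty,\infty]^{M^2}$ to $[0,\infty]$. It suffices to prove the corresponding statement for one sequence $u_i=u_{mk}(\cdot\,;\theta_i)$.

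By (A.2), $\nabla u_i=b_iS_i/P_i$. Here $b_i>0$, $P_i$ is a positive polynomial of degree at most four, $S_i$ is a vector of polynomials of degree at most three, and both have coefficient norm one. Pass to a subsequence with $P_i\to P$, $S_i\to S$ and $b_i\to b\in[0,\infty]$. The gradients of $v_i=u_i/\max(b_i,1)$ converge locally uniformly on $\{P\ne0\}$ to $\min(b,1)S/P$.

By a diagonal argument we may assume that $v_i$ converges in $[-\infty,\infty]$ at one point of each connected component of $\{P\ne0\}$. On each component, $v_i$ then converges locally uniformly, either to $\pm\infty$ or to a finite function $v$. If $b<\infty$, we are done. If $b=\infty$, a finite limit $v$ is real analytic and nonconstant, because $\nabla v=S/P$. Its zero set is relatively closed and null, and off this set $u_i\to\pm\infty$ locally uniformly. ∎

**Lemma 5.** *Almost surely, the following holds. Let $\theta_T$, for $T$ in an infinite set, satisfy $L_T(\theta_T)\ge L_T(\theta_0)-o(T)$ and, for every $K>1$,*
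$$
L_T(\theta_T)\le\sum_{t=1}^T\psi_K(g(\boldsymbol x_t;\theta_T))+CT/K+o(T).\tag{B.4}
$$
*Then $\theta_T\to\theta_0$ and $L_T(\theta_T)=L_T(\theta_0)+o(T)$.*

*Proof.* By ergodicity, the empirical distribution of the windows almost surely converges weakly to $F_0$. We work on this event and pass to subsequences freely, since it suffices to show that every subsequence has a further one with the asserted properties.

*Step 1: the conditional densities converge.* By Lemma 4, assume that $g_T=g(\cdot\,;\theta_T)$ converges to a function $g_\infty$. Local uniform convergence and weak convergence give $T^{-1}\sum_t\psi_K(g_T(\boldsymbol x_t))\to\mathrm E\psi_K(g_\infty)$, where expectations are under $F_0$. By Fatou's lemma,
$$
\mathrm E(g_\infty/g_0)=\int g_\infty(\boldsymbol x)f_0(\boldsymbol x^-)\,d\boldsymbol x\le1 .
$$
Since $g_0\le B$, the function $\log^+g_\infty$ is integrable. Letting $K\to\infty$ in (B.4) gives
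$$
\mathrm E\log g_0\le\liminf L_T(\theta_T)/T\le\limsup L_T(\theta_T)/T\le\mathrm E\log g_\infty .
$$
Thus $0\le\mathrm E\log(g_\infty/g_0)\le\mathrm E(g_\infty/g_0)-1\le0$. It follows that $g_\infty=g_0$ almost everywhere (a.e.), and the second assertion holds.

*Step 2: the stationary densities converge up to a factor.* Invariance under $J$ gives, for every $\theta$,
$$
g(\boldsymbol x;\theta)/g(J\boldsymbol x;\theta)=f(\boldsymbol x^+)/f(\boldsymbol x^-).
$$
So $\rho_T=f(\cdot\,;\theta_T)/f_0$ satisfies $\rho_T(\boldsymbol x^+)/\rho_T(\boldsymbol x^-)\to1$ a.e. Multiplying over the $p$ windows of a vector $(\boldsymbol w,\boldsymbol y)\in\mathbb R^{2p}$ shows that $\rho_T(\boldsymbol w)/\rho_T(\boldsymbol y)\to1$ a.e. Fix $\boldsymbol y$ for which this holds for almost every $\boldsymbol w$, and put $a_T=1/\rho_T(\boldsymbol y)$. Then $a_Tf(\cdot\,;\theta_T)\to f_0$ a.e., and hence $a_TF(\cdot\,;\theta_T)\to F_0$ a.e.

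*Step 3: the regimes converge.* Consider one of the $M$ terms $G_T=a_T\alpha_mF_m$ at $\theta_T$. We have $\limsup G_T\le F_0$ a.e. Write
$$
G_T=(1+P_T/\beta_T)^{-\beta_T},\qquad\beta_T=(\nu_m+p+1)/2,
$$
where $P_T$ is a quadratic polynomial with positive definite leading part. If $\beta_T=\infty$, this means $G_T=e^{-P_T}$. Assume that $\beta_T\to\beta\in[(p+3)/2,\infty]$.

Suppose first that the coefficient norm of $P_T$ diverges. Along a subsequence the normalized polynomials have a nonzero limit, so $|P_T|\to\infty$ a.e. Since $G_T\ge e^{-P_T}$, the sign is positive a.e. Then $G_T\le1/(1+P_T)\to0$ a.e.

Otherwise assume that $P_T\to P$, so that $G_T\to G=(1+P/\beta)^{-\beta}$. The function $G$ is positive and at most $F_0$, so $P$ is bounded below. If the leading part of $P$ were singular, $G$ would be constant along some direction and hence not integrable. The leading part is therefore positive definite, and $G$ is a positive multiple of a normal or $t$ density. Completing the square shows that the location, scale matrix, degrees of freedom and total mass of $G_T$ converge to those of $G$.

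Thus $F_0$ is a sum of at most $M$ positive multiples of normal or $t$ densities. By linear independence and Assumption 1, there are exactly $M$ nonzero limits, and they are the true terms $\alpha_mF_m$ in some order. Adding the masses gives $a_T\to1$. The Yule–Walker equations recover the AR coefficients and $\sigma_m^2$ continuously from the covariance matrices, so $\theta_T\to\theta_0$. ∎

The last two lemmas serve the constructions. Call $c\in\mathcal U_j$ *simple* if its zeros are distinct and $c(1)\ne0$. Say that $(c,\mu)$ *reproduces* a vector $(v_0,\dots,v_N)$ if $\sum_ic_i(v_{l+i}-\mu)=0$ for $0\le l\le N-j$. In that case it also reproduces the reversed vector.

**Lemma 6.** *(a) Let $c\in\mathcal U_j$ be simple, $1\le j\le p$, and let $\varphi(z)=c((1-h)z)$. As $h\downarrow0$, $hV_j$ converges to a positive definite matrix that depends continuously on $c$, and $\Delta$ is of exact order $h^j$. If $(c,\mu)$ reproduces $\boldsymbol x$, then $R(\boldsymbol x)$, $e(\boldsymbol x)$ and $e(J\boldsymbol x)$ are $O(h)$.*

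*(b) If $1\le j\le N\le j+\lfloor j/2\rfloor$, there is a nonempty bounded open set $W\subset\mathbb R^{N+1}$ whose elements are reproduced by pairs $(c,\mu)$ from a compact set, with $c\in\mathcal U_j$ simple.*

*Proof.* (a) Write $1/c(z)=\sum_ia_i/(1-\zeta_iz)$, with distinct $\zeta_i$ on the unit circle and $a_i\ne0$. The autocovariance at lag $l\ge0$ is
$$
\gamma_l=\sum_{i,k}\frac{a_i\bar a_k\{(1-h)\zeta_i\}^l}{1-(1-h)^2\zeta_i\bar\zeta_k}.
$$
Hence $h\gamma_l\to\frac12\sum_i|a_i|^2\zeta_i^l$. The limiting $j\times j$ matrix is positive definite because the $\zeta_i$ are distinct. Since the autoregression has order $j$, we have $\det V=\det V_j$, and $R(\boldsymbol x)$ is a quadratic form in $V_j^{-1}$ plus $p+1-j$ squared residuals. Every forward or backward residual of a reproduced window is $O(h)$.

(b) Let $k=\lfloor j/2\rfloor$ and $\zeta_i=\exp(\sqrt{-1}\,\omega_i)$ with $0<\omega_1<\dots<\omega_k<\pi$. Consider the map from $(\mu,a,\omega)$ to the vector
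$$
v_l=\mu+a_0(-1)^l+\sum_{i=1}^k\operatorname{Re}(a_i\zeta_i^l),\qquad l=0,\dots,N,
$$
where $a_1,\dots,a_k$ are complex and the real coefficient $a_0$ is present only for odd $j$. This vector is reproduced by $(c,\mu)$, where $c$ has the zeros $\zeta_i,\bar\zeta_i$ and, for odd $j$, $-1$. It suffices to find a point at which the derivative of the map is onto.

Let $b(z)=(1-z)c(z)$ and $\Pi\boldsymbol v=(\sum_ib_iv_{l+i})_{l=0}^{N-j-1}$. The derivatives with respect to $\mu$ and $a$ span the kernel of $\Pi$. The derivative with respect to $\omega_i$ is mapped by $\Pi$ to the vector with entries $\operatorname{Re}\{\sqrt{-1}\,a_i\zeta_ib'(\zeta_i)\zeta_i^l\}$. As $b'(\zeta_i)\ne0$, we can choose $a_i$ to make these entries $\cos(l\omega_i)$. These $k\ge N-j$ vectors span $\mathbb R^{N-j}$, because $\cos(l\omega)$ is a polynomial of degree $l$ in $\cos\omega$. ∎

**Lemma 7.** *Suppose that $\theta_0$ has a Student's $t$ regime, and let $W\subset(2,4)^N$ be nonempty and open. Almost surely there are infinitely many $T$ such that $(y_T,\dots,y_{T-N+1})/Y\in W$, where $Y=\max_{1-p\le t\le T-N}|y_t|$.*

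*Proof.* Let $\nu<\infty$ be the smallest of the true degrees of freedom. Then
$$
F_0(\boldsymbol x)\ge C^{-1}(1+|\boldsymbol x|)^{-\nu-p-1},\qquad f_0(\boldsymbol y)\le C(1+|\boldsymbol y|)^{-\nu-p}.
$$
The series is almost surely unbounded, so there are infinitely many times $t$ with $|y_t|=\max_{1-p\le i\le t}|y_i|=:Y\ge1$. After such a time, as long as the new observations lie in $(2Y,4Y)$, each has conditional density at least $1/(CY)$ on that interval. The next $N$ observations thus fall in $YW$ with conditional probability at least $C^{-N}\operatorname{vol}(W)$. Apply the conditional Borel–Cantelli lemma to each residue class of $t$ modulo $N$. ∎

## Appendix C: Proofs

### C.1 Proof of Theorem 1

For almost every sample, $D(\boldsymbol x_t)>0$ for all $t$. Lemma 2 then bounds $R_*$ away from zero on $\Theta(\varepsilon)$, and Lemma 1 proves (ii).

For (i) and (iii), suppose that $(c,\mu)$ reproduces $\boldsymbol x_k$, with $c\in\mathcal U_j$ simple. Fix a model with $M-1$ regimes, and denote its densities and log-likelihood by $F^\circ$, $f^\circ$ and $L_T^\circ$. Add a regime with
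$$
\mu_M=\mu,\qquad\varphi_M(z)=c((1-h)z),\qquad s_M^2=h,\qquad\alpha_M=ah^{(p-j)/2},
$$
where $0<a\le1/2$, and multiply the other weights by $1-\alpha_M$. By (A.2) and Lemma 6(a), for small $h$ we have $\alpha_Mf_M\le Ca$ everywhere and $\alpha_MF_M(\boldsymbol x_k)\ge ah^{-1/2}/C$. Here $C$ depends on $c$ and $\boldsymbol x_k$ but not on $a$, $h$ or $T$. By (2.1),
$$
L_T\ge L_T^\circ+T\log(1-a)-\sum_{t=1}^{T-1}\log\Big(1+\frac{Ca}{f^\circ(\boldsymbol y_t)}\Big)+\log\frac{a}{Ch^{1/2}F^\circ(\boldsymbol x_k)}.\tag{C.1}
$$
For fixed $a$, this diverges as $h\downarrow0$.

Part (i) follows with $c(z)=1+z^p$, $k=1$ and $\mu=(y_1+y_{1-p})/2$. Part (iii) follows from Lemma 6(b) with $j=r$ and $N=p$; the other $p-r$ roots of the added regime are zero. Under Assumption 1, some window eventually lies in $W$ by ergodicity. ∎

### C.2 Proof of Theorem 2

**Proof of (i).** Consider any sequence $\theta_T$, with $T$ in an infinite set, such that
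$$
L_T(\theta_T)\ge L_T(\theta_0)-o(T),\qquad\log\delta(\theta_T)=o(T).\tag{C.2}
$$
The integrability in Lemma 2 and the Borel–Cantelli lemma give $\max_{t\le T}\log^+(1/D(\boldsymbol x_t))=o(T)$ almost surely. The inequality in Lemma 2 then gives $\ell=o(T)$. By (B.1), $\tau=\min(1,\tau_1,\dots,\tau_T)$ satisfies $\log(1/\tau)=o(T)$.

Use (B.2) with $k=1$. By (A.3), $\log F(\boldsymbol x_1)\le o(T)$. Lemma 3(b) with $I=\{2,\dots,T\}$ now gives (B.4). By Lemma 5,
$$
\theta_T\to\theta_0\quad\text{and}\quad L_T(\theta_T)=L_T(\theta_0)+o(T).\tag{C.3}
$$
If (i) failed for some $U$ and every $\kappa$, a diagonal argument would produce a sequence outside $U$ satisfying (C.2). This contradicts (C.3).

**Proof of (ii).** Let $U$ be any compact neighbourhood of $\theta_0$. For large $T$, the set $\{\theta\in\Theta(\varepsilon_T):L_T(\theta)\ge L_T(\theta_0)\}$ is closed and contains $\theta_0$. By (i) it is contained in $U$. The maximum is therefore attained, and all maximizers lie in $U$.

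**Proof of (iii).** There is $\kappa>0$ such that $\varepsilon_T\le e^{-\kappa T}$ along a subsequence. Fix a model with $M-1$ distinct regimes and densities $F^\circ,f^\circ,g^\circ$. Define $\theta_0$ by $F_0=(1-\alpha)F^\circ+\alpha F'$, where $F'$ is the density of one further, distinct regime. By the chain rule and convexity of the Kullback–Leibler divergence,
$$
\mathrm E\log(g_0/g^\circ)\le\mathrm{KL}(F_0\|F^\circ)\le\alpha\,\mathrm{KL}(F'\|F^\circ).
$$
The last divergence is finite, since $F'$ is bounded and has finite second moments while $-\log F^\circ$ grows at most quadratically. Choose $\alpha$ so that the bound is less than $\kappa/8$.

Apply (C.1) with $c(z)=1+z^p$, $k=1$, $h=e^{-\kappa T}$ and $a=e^{-\kappa T/4}$. For large $T$ in the subsequence, all roots of this model have modulus at most $1-\varepsilon_T$. Since $\max_{t\le T}|\boldsymbol y_t|^2=o(T)$, we have $\min_{t\le T}f^\circ(\boldsymbol y_t)\ge e^{-o(T)}$. Hence, for large $T$ in the subsequence,
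$$
\sup_{\Theta(\varepsilon_T)}L_T\ge L_T^\circ+\kappa T/4-O(1)\ge L_T(\theta_0)+\kappa T/8 .
$$
If $\theta_T\to\theta_0$, then $\delta(\theta_T)$ is bounded away from zero. Applying (C.3) to the indices with $L_T(\theta_T)\ge L_T(\theta_0)$ shows that $L_T(\theta_T)\le L_T(\theta_0)+o(T)$. This proves (iii). ∎

### C.3 Proof of Theorem 3

Put $q=\lfloor p/2\rfloor$. In $\Theta^{\rm res}$, the matrix $V$ and the number $\Delta$ are common to all regimes.

**Proof of (i).** Here $p\ge3$ and $q+M\le p$. We verify (B.4) for all $\theta\in\Theta^{\rm res}$ with $L_T(\theta)\ge L_T(\theta_0)$. Lemma 5 then places all such $\theta$ in any given compact neighbourhood of $\theta_0$ for large $T$, which proves both existence and consistency.

*Step 1: few windows are fitted closely.* Let $\mathcal E=\{t:R_t\le T^{-2A}/4\}$. We combine the forward and backward residuals, as in the line spectrum pairs of Itakura (1975). Let $\phi$ be the common AR coefficient at lag $p$, and choose $\zeta=\pm1$ with $\zeta\phi\le0$. For regime $m$,
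$$
\frac{e(\boldsymbol x_t)+\zeta e(J\boldsymbol x_t)}{1-\zeta\phi}=y_t-b_m-\boldsymbol a'\boldsymbol y_{t-1},
$$
where $a_p=-\zeta$ and $a_{p-i}=\zeta a_i$ for $1\le i<p$. The vector $\boldsymbol a$ is common to all regimes and lies in a bounded subset of an affine space of dimension at most $q$. By (A.1), the left side is at most $T^{-A}$ in modulus when $t\in\mathcal E$ and $m=m_t$. By Lemma 3(a), if the times in $\mathcal E$ involve $j$ different regimes $m_t$, then $|\mathcal E|\le q+j\le p$.

Let $k$ be the first time outside $\mathcal E$. If some $t\in\mathcal E$ has $m_t=m_k$, remove one such $t$ from $\mathcal E$ to obtain $\mathcal E'$. Otherwise let $\mathcal E'=\mathcal E$, in which case $j\le M-1$. In both cases $|\mathcal E'|\le p-1$.

Put $I=\{k+1,\dots,T\}\setminus\mathcal E$. Apply (B.2), bounding $F(\boldsymbol x_k)$ by (A.5) and the factors with $t\in\mathcal E$ by (A.4). If a time $t$ was removed, its factor $1/\tau_t\le1/s_{m_k}$ is cancelled by the factor $\min(1,s_{m_k})$ in (A.5). Therefore
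$$
e^{L_T(\theta)}\le T^C\Delta^{1/2}\prod_{t\in\mathcal E'}\tau_t^{-1}\prod_{t\in I}g(\boldsymbol x_t;\theta).\tag{C.4}
$$

*Step 2: the windows are in general position.* We claim that almost surely, for large $T$,
$$
\big|\det[\mathbf 1,J\boldsymbol x_{t_0},\boldsymbol x_{t_1},\dots,\boldsymbol x_{t_{p-1}}]\big|\ge T^{-C}\tag{C.5}
$$
for all $t_0,\dots,t_{p-1}\in\{1,\dots,T\}$ with $t_1,\dots,t_{p-1}$ distinct.

The determinant is an integer polynomial of degree at most $p$ in at most $p(p+1)$ observations. To see that it is nonzero, evaluate it at $y_t=\sum_{i=1}^{p-1}z_i^t$ with distinct $z_i>1$. Write $\boldsymbol v(w)=(1,w,\dots,w^p)$. The generalized Vandermonde matrix $(z_i^{t_l})$ is nonsingular, so $\mathbf 1,\boldsymbol x_{t_1},\dots,\boldsymbol x_{t_{p-1}}$ form a basis of the span of $\boldsymbol v(1)$ and the $\boldsymbol v(1/z_i)$. This span is annihilated by $b(w)=(w-1)\prod_i(w-1/z_i)$, whereas
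$$
\langle b,J\boldsymbol x_{t_0}\rangle=\sum_iz_i^{t_0-p}\,b(z_i)>0 .
$$

Now let $P$ be a nonconstant integer polynomial of degree at most $p$ in the observations. Let $P_1$ be its leading coefficient with respect to the latest observation that occurs in it, and let $u<1$. If $|P|\le u$ and $|P_1|>u^{1/2}$, that observation is within $u^{1/(2p)}$ of one of at most $p$ complex numbers determined by the past. Thus
$$
\Pr(|P|\le u)\le\Pr(|P_1|\le u^{1/2})+2pBu^{1/(2p)}.
$$
Induction on the number of variables gives $\Pr(|\det|\le u)\le Cu^{1/C}$, uniformly in the time points. A union bound over at most $T^p$ choices and the Borel–Cantelli lemma prove (C.5).

*Step 3: the determinant pays for the closely fitted windows.* Choose $t_0$ with $R_{t_0}=R_*$. Form a square matrix $X$ from the columns $\mathbf 1$, $J\boldsymbol x_{t_0}-\mu_{m_{t_0}}\mathbf 1$ and $\boldsymbol x_t-\mu_{m_t}\mathbf 1$ for $t\in\mathcal E'$, completed by $p-1-|\mathcal E'|$ other windows. Its determinant is of the form (C.5). Hadamard's inequality for $X'V^{-1}X$, with $\|V^{-1}\|\le4^p$, gives
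$$
\Delta\le T^C\min(1,R_*)\prod_{t\in\mathcal E'}R_t .
$$
(If $R_*>1$, then $\mathcal E'$ is empty and this just follows from $\Delta\le1$.) Together with (B.1), this yields
$$
\Delta^{1/2}\prod_{t\in\mathcal E'}\tau_t^{-1}\le T^C\ell^{p/2}e^{-\ell/2}.
$$
By (B.1) again, $\tau_t\ge T^{-C}\ell^{-1/2}$ for $t\in I$. Applying Lemma 3(b) in (C.4), we obtain
$$
L_T(\theta)\le\sum_{t\in I}\psi_K(g(\boldsymbol x_t;\theta))+CT/K+C\sqrt T\log T+C\log\ell-\ell/2 .
$$
The sum of the last two terms is bounded above, and $I$ omits at most $p+1$ times. This proves (B.4).

**Proof of (ii).** In the rest of the proof, constants may depend on the sample unless stated otherwise. Take $W$ from Lemma 6(b) with $j=p$ and $N=p+q$. By ergodicity, for large $T$ some stretch of $p+q+1$ consecutive observations lies in $W$. It is reproduced by a pair $(c,\mu_1)$.

Give every regime the polynomial $c((1-h)z)$. Assign the $q+1$ windows of the stretch to regime 1. To each regime $m=2,\dots,M-1$ assign a different further window $\boldsymbol x$, and put $\mu_m=\langle c,\boldsymbol x\rangle/c(1)$, so that $(c,\mu_m)$ reproduces it. For $m<M$, let $s_m^2=h$ and $\alpha_m=h^{p/2}$. Regime $M$ has $\mu_M=0$, $s_M=1$ and the remaining weight.

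Let a tilde denote division by $\Delta^{1/2}$. By (A.2) and Lemma 6(a), for small $h$ we have $\tilde f\le C$ everywhere and $\tilde F\ge1/C$ at all windows. At the $q+M-1$ assigned windows, $\tilde F\ge h^{-1/2}/C$. Hence
$$
e^{L_T}=\Delta^{1/2}\,\frac{\prod_{t=1}^T\tilde F(\boldsymbol x_t)}{\prod_{t=1}^{T-1}\tilde f(\boldsymbol y_t)}\ge C^{-1}h^{(p-q-M+1)/2}.\tag{C.6}
$$
The exponent is negative when $M\ge\lceil p/2\rceil+2$.

**Proof of (iii).** Now the exponent in (C.6) is zero, and we gain an unbounded factor from regime 1. Apply Lemma 7 to the set $3\cdot\mathbf 1+\eta W$, with $\eta>0$ small and deterministic. For infinitely many $T$, the last $p+q+1$ observations are reproduced by a pair $(c,\mu_1)$, with $c$ in the compact set of Lemma 6(b). They are also within $C\eta Y$ of $\mu_1$, where $C$ is deterministic.

Use this stretch in the construction above, and write $R$ and $Q$ for the quadratic forms of regime 1. Every $\boldsymbol y_t$ that is not contained in the stretch has a coordinate of modulus at most $Y$, so $|\boldsymbol y_t-\mu_1\mathbf 1|\ge Y$. By Lemma 6(a), the limiting condition number of $V_p$ is bounded over the compact set of polynomials. If $\eta$ was chosen small enough, it follows that $Q(\boldsymbol y_t)\ge Q(\boldsymbol y_{T-1})$ for all such $t$ and all small $h$. Within the stretch, (A.1) and Lemma 6(a) show that all the values $R(\boldsymbol x_t)$ and $Q(\boldsymbol y_t)$ agree up to $O(h^2)$.

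Fix $\Lambda>1$, make regime 1 Gaussian, and change its parameters to
$$
s_1^2=h/\Lambda,\qquad\alpha_1=s_1^p\exp\{R(\boldsymbol x_T)/(2s_1^2)\}.
$$
Since $R(\boldsymbol x_T)=O(h)$, we have $\alpha_1\to0$ as $h\downarrow0$. For small $h$, we have $\alpha_1\tilde f_1(\boldsymbol y_t)\le C$ for all $t$, and $\alpha_1\tilde F_1\ge(\Lambda/h)^{1/2}/C$ at the windows of the stretch. These constants do not depend on $\Lambda$. The computation in (C.6) now gives $\liminf_{h\downarrow0}L_T\ge\frac12\log\Lambda-C$. As $\Lambda$ is arbitrary, $L_T$ is unbounded. ∎

### C.4 Proof of Theorem 4

Apply Lemma 7 with $W=(3,3+p^{-1/2})^{p+1}$. For infinitely many $T$,
$$
|\boldsymbol y_{T-1}-y_T\mathbf 1|\le Y,\qquad|\boldsymbol y_t-y_T\mathbf 1|\ge2Y\quad(0\le t\le T-2).
$$
Set all AR coefficients to zero. Let regime 1 be Gaussian with mean $y_T$ and variance $\sigma^2$. Keep the other regimes and their relative weights fixed, and choose $\alpha_1$ so that regime 1 has conditional probability $1/2$ at time $T$.

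As $\sigma\to0$, we have $f_1(\boldsymbol y_t)/f_1(\boldsymbol y_{T-1})\to0$ for $t\le T-2$. The conditional probability of regime 1 therefore tends to zero at times $1,\dots,T-1$, and the corresponding terms of $L_T^{(c)}$ stay bounded below. The last term is at least $-\log(2\sigma\sqrt{2\pi})$, which diverges. ∎
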